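# Unanticipated replenishment: a short regret proof for dual-price based online learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hu et al. (2024) claim that their Dual-Price based Online Learning (DPOL) algorithm has regret $O(\sqrt T)$ over $T$ timesteps when services are replenished at random. We show that the claim is false as printed, for two separate reasons: DPOL rejects every request whose reward equals its dual cost, and it budgets the whole initial inventory at every step. After correcting these two lines, we prove the $O(\sqrt T)$ bound for all bounded i.i.d. inputs with integer service consumption, without their complementarity assumption. The proof takes about a page and uses symmetry and Doob's inequality in place of dual convergence. We also prove the bound for the unmodified algorithm in two regimes: continuous rewards with fixed initial inventory, and discrete rewards with initial inventory proportional to $T$, the latter under their assumption with a unique optimal price.

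**KEYWORDS**

Cloud manufacturing, online resource allocation, replenishment, exchangeability, backward martingale

## 1. Introduction

A cloud manufacturing platform receives requests one at a time. Each request offers a reward for a bundle of services, and the operator must accept or reject it on the spot. Meanwhile, new units of service arrive in random amounts. Hu et al. (2024) call this problem Dynamic Service Composition with Unanticipated Replenishment (DSC-UR). Their DPOL algorithm prices the services by solving a dual linear program (LP) on the data seen so far. Their main result, Theorem 2, states that its regret is $O(\sqrt T)$.

Their argument passes through convergence of the dual prices, and the key estimate, their inequality (12), is assumed rather than derived. In fact the prices need not converge, and the regret can be linear. **The theorem therefore cannot be proved exactly as printed.**

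We ask instead what holds even when prices oscillate. At time $t$, the current request is a uniformly random one of the $t$ requests in the LP. It thus earns a $1/t$ share of the LP value and uses at most a $1/t$ share of the LP budget, on average. The second fact survives conditioning on the future, so one maximal inequality, run backwards in time, controls all stock-outs.

Our contributions, all for bounded i.i.d. inputs with integer consumption, are as follows.

1. We prove the $O(\sqrt T)$ bound for DPOL with a corrected tie rule and budget. We need no uniqueness or non-degeneracy condition, no bound on prices, and no minimum inventory or replenishment.
2. We prove the bound for the printed algorithm when rewards are continuous and initial inventory is fixed. We also prove it when rewards are discrete, initial inventory is proportional to $T$, and the assumption of Hu et al. holds at a unique optimal price.
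3. We give two instances satisfying that assumption which show that neither correction can be dropped.

**Outline** Section 2 reviews related work and Section 3 sets up the model. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. Appendix A lists the textbook facts used. The whole proof of the main bound is in Appendices B.1–B.4.

## 2. Literature Review

Two streams of work are relevant, one for the method and one for the model.

### 2.1. *Online resource allocation*

Devanur and Hayes (2009) and Agrawal, Wang, and Ye (2014) learn dual prices from past requests. We borrow their observation that generic rewards produce few ties. Li and Ye (2022) prove dual convergence under regularity conditions, and Hu et al. (2024) follow that route.

The closest work in method is Kesselheim et al. (2014), who re-solve a scaled primal LP and round its current coordinate. Without replenishment, the corrected DPOL below is their algorithm. Two ideas in our proof are theirs: exposing the arrival order backwards (Lemma 1), and restricting the offline optimum to a random subset (Lemma 2). They bound the probability that each request is blocked by Chernoff bounds for dependent variables. That step relies on a stock which is unlikely to run out until near the end.

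### 2.2. *Online allocation with replenishment*

Yang et al. (2024) and Kang, Liu, and Udwani (2025) study competitive ratios under replenishment. Chen et al. (2026) obtain regret $\widetilde O(\sqrt T)$ by building an inventory buffer and then running dual gradient descent. They also prove an $\Omega(\sqrt T)$ lower bound in their model.

Chiefari, Stradi, and Marchesi (2026) obtain regret $O(\sqrt T/(\rho+\beta))$ for another gradient policy, where $\rho T$ is the initial budget and $\beta$ is a guaranteed replenishment. They combine a bound on the multipliers, the regret guarantee of gradient descent, weak duality and a count of forced idle rounds. Both 2026 papers allow real and negative consumption, which we do not.

In summary, two gaps remain.

1. These regret bounds with replenishment concern gradient policies, so they say nothing about DPOL.
2. The re-solving analysis does not cover stock-outs that recur throughout the horizon.

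We close both by permuting replenishments together with requests, and by counting stock-outs instead of showing that they are unlikely. Bounding lost demand by a running maximum is a classical queueing device (compare Lindley 1952). The resulting proof needs only second moments, with no warm-up phase or step size.

## 3. Problem Formulation

### 3.1. *Notations*

We write $[T]=\{1,\dots,T\}$ and $(x)^+=\max\{x,0\}$, and $\mathbb I(\cdot)$ for an indicator. Vectors are bold, and inequalities between them hold coordinatewise.

**Table 1.** Notations

| Notation | Usage |
|---|---|
| $T$, $I$ | number of timesteps and of service types |
| $\boldsymbol C\ge\boldsymbol 0$ | initial inventory |
| $r_t\in[0,\bar r]$ | reward of request $t$ |
| $\boldsymbol a_t\in\mathbb Z_+^I$ | its consumption, with $a_{it}\le\bar a_i$ |
| $J$ | number of possible consumption vectors |
| $\boldsymbol R_t$ | replenishment, with $0\le\underline R_i\le R_{it}\le\bar R_i$ |
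| $L$ | $\max_i(\bar a_i+\bar R_i-\underline R_i)$ |

### 3.2. *Problem description*

The triples $Z_t=(r_t,\boldsymbol a_t,\boldsymbol R_t)$ are i.i.d. with an unknown law. The components of one triple may be dependent. A timestep without a request has $r_t=0$ and $\boldsymbol a_t=\boldsymbol 0$.

Rewards are *discrete* if they take finitely many values, as in the request types of Hu et al. They are *continuous* if their law has no atom in $(0,\bar r]$. The main bound requires neither property.

### 3.3. *Models*

The offline optimum is

$$
\mathrm{OFF}_T=\max\Big\{\sum_{t\le T}r_ty_t:\ \sum_{\tau\le t}\boldsymbol a_\tau y_\tau\le\boldsymbol C+\sum_{\tau\le t}\boldsymbol R_\tau\ \ \forall t\in[T],\quad \boldsymbol y\in\{0,1\}^T\Big\}.
$$

Our upper bounds also hold if $\boldsymbol y$ is relaxed to $[0,1]^T$.

At time $t$ the algorithm works with the budget $\boldsymbol B_t=\theta_t\boldsymbol C+\sum_{\tau\le t}\boldsymbol R_\tau$. There are two choices of $\theta_t$.

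- The *full* budget $\theta_t=1$ appears in Algorithm 1 of Hu et al. (we read the summand $R_{it}$ in its line 3 as $R_{i\tau}$).
- The *pro-rated* budget $\theta_t=t/T$ matches the rate $\boldsymbol C/T$ in their programs (6) and (7).

Put $\lambda=\sum_{t\le T}\theta_t/t-1$. Then $\lambda=0$ for the pro-rated budget, and $0\le\lambda\le\ln T$ for the full one. The LP at time $t$ and its dual are

$$
V_t=\max\Big\{\sum_{\tau\le t}r_\tau y_\tau:\ \sum_{\tau\le t}\boldsymbol a_\tau y_\tau\le\boldsymbol B_t,\quad \boldsymbol y\in[0,1]^t\Big\},\tag{1}
$$

$$
\min_{\boldsymbol p\ge\boldsymbol 0}\ F_t(\boldsymbol p):=\boldsymbol B_t^\top\boldsymbol p+\sum_{\tau\le t}(r_\tau-\boldsymbol a_\tau^\top\boldsymbol p)^+ .\tag{2}
$$

Let $\boldsymbol y^t$ be the unique optimal solution of (1) of least Euclidean norm. We call $y^t_\tau$ the *weight* of request $\tau$.

### 3.4. *Evaluation metric*

If a policy collects reward $\mathrm{ALG}_T$, its regret is $\mathit{Regret}_T=\mathbb E[\mathrm{OFF}_T-\mathrm{ALG}_T]$.

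## 4. Dual-price based Online Learning Algorithm

### 4.1. *Details of DPOL algorithm*

**Algorithm 1.** For $t=1,\dots,T$:

1. Add $\boldsymbol R_t$ to the inventory and observe $(r_t,\boldsymbol a_t)$.
2. Compute any minimiser $\boldsymbol p_t$ of (2).
3. *Propose* the request if $r_t>\boldsymbol a_t^\top\boldsymbol p_t$, and reject it if $r_t<\boldsymbol a_t^\top\boldsymbol p_t$. At a tie, the *strict rule* rejects, while the *LP rule* proposes with probability $y^t_t$.
4. Accept a proposed request if the inventory suffices. Otherwise it is *blocked*.

*Printed DPOL* uses the full budget and the strict rule. *Corrected DPOL* uses the pro-rated budget and the LP rule.

### 4.2. *Basic properties for DPOL*

Let $U_1,\dots,U_T$ be uniform on $[0,1)$, independent of each other and of the data, and set

$$
x_t=\mathbb I(U_t<y^t_t),\qquad \boldsymbol W_t=\boldsymbol a_tx_t-\boldsymbol R_t .
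$$

By complementary slackness (Appendix A.1), $y^t_t=\mathbb I(r_t>\boldsymbol a_t^\top\boldsymbol p_t)$ unless there is a tie. So $x_t$ is exactly the proposal under the LP rule, and the proposal under the strict rule is at most $x_t$.

For $0\le t\le T$, let $\mathcal G_t$ be the σ-field generated by the *unordered* multiset $\{Z_1,\dots,Z_t\}$ and by the future $(Z_\tau,U_\tau)_{\tau>t}$.

**Lemma 1.** *For every $t\in[T]$ we have $\mathbb E[r_tx_t]=\mathbb E[V_t]/t$, and*

$$
\mathcal G_t\subseteq\mathcal G_{t-1},\qquad \boldsymbol W_t\text{ is }\mathcal G_{t-1}\text{-measurable},\qquad \mathbb E[\boldsymbol W_t\mid\mathcal G_t]\le\theta_t\boldsymbol C/t.\tag{3}
$$

The next lemma compares the reward per step in Lemma 1 with the offline reward per step.

**Lemma 2.** *For every $t\in[T]$,*

$$
\frac{\mathbb E[V_t]}{t}\ge\frac{\mathbb E[\mathrm{OFF}_T]}{T}-\frac{\bar rIL}{2\sqrt t}.
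$$

### 4.3. *Stock-outs*

It remains to count the blocked proposals. Only property (3) is needed for this.

**Lemma 3.** *Let $x_t\in\{0,1\}$ and $\mathcal G_t$ be any random variables and σ-fields for which $\boldsymbol W_t=\boldsymbol a_tx_t-\boldsymbol R_t$ satisfies (3). If a policy proposes only at times with $x_t=1$, its expected number of blocked proposals is at most $I(L\sqrt T+1)+\lambda\|\boldsymbol C\|_1$.*

### 4.4. *Regret upper bound*

The three lemmas add up to the main bound.

**Theorem 1.** *In the model of Section 3, with either budget, Algorithm 1 with the LP rule satisfies*

$$
\mathit{Regret}_T\le\bar r\big(2IL\sqrt T+I+\lambda\|\boldsymbol C\|_1\big).
$$

*With the strict rule, the same bound holds after adding the tie loss*

$$
\Lambda=\sum_{t\le T}\mathbb E\big[r_t\,y_t^t\,\mathbb I(r_t=\boldsymbol a_t^\top\boldsymbol p_t)\big].
$$

We now recall the hypothesis of Hu et al., which only part (c) below uses. Let $\boldsymbol c=\boldsymbol C/T$, $\boldsymbol b=\mathbb E[\boldsymbol R_1]$ and

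$$
f(\boldsymbol p)=(\boldsymbol c+\boldsymbol b)^\top\boldsymbol p+\mathbb E(r_1-\boldsymbol a_1^\top\boldsymbol p)^+,\qquad \boldsymbol p\ge\boldsymbol 0.
$$

They speak of *the* minimiser of $f$, which we take to mean that it is unique.

**Assumption 1.** *The function $f$ has a unique minimiser $\boldsymbol p^*$, and $p_i^*=0$ exactly when $g_i>0$, where $\boldsymbol g=\boldsymbol c+\boldsymbol b-\mathbb E[\boldsymbol a_1\mathbb I(r_1>\boldsymbol a_1^\top\boldsymbol p^*)]$.*

**Theorem 2.** *In the model of Section 3, put $K_T=\bar rI(2L\sqrt T+1)$.*

*(a) Corrected DPOL has $\mathit{Regret}_T\le K_T$ for every input law and every $\boldsymbol C$.*

*(b) With continuous rewards, printed DPOL has*

$$
\mathit{Regret}_T\le K_T+\bar r(J+\|\boldsymbol C\|_1)(1+\ln T),
$$

*which is $O(\sqrt T)$ for fixed $\boldsymbol C$. If the budget is pro-rated, the term $\|\boldsymbol C\|_1$ disappears.*

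*(c) With discrete rewards, $\boldsymbol C=T\boldsymbol c$ for a fixed $\boldsymbol c$, and Assumption 1, printed DPOL has $\mathit{Regret}_T\le K_T+O(\ln T)$. The implied constant depends on the input law and on $\boldsymbol c$.*

**Remark 1.** The LP displayed in the algorithm of Hu et al. includes request $t$, as (2) does, although their pseudocode lists the arrival afterwards. Suppose request $t$ is left out of (2), with $\boldsymbol B_t$ unchanged. Then (b) and (c) still hold up to an additive $O(\ln T)$ (Appendix B.6), and both counterexamples below still apply.

## 5. Analytical Studies

Both instances have one service and satisfy Assumption 1.

### 5.1. *Performance when ties are rejected*

Let $r_t=1$, $a_t=2$ and $C=1$, and let $R_t$ be $1$ or $3$ with equal probability. Then $f(p)=(2+1/T)p+(1-2p)^+$ is strictly increasing. So $p^*=0$ and $g=1/T>0$, and Assumption 1 holds for every $T$.

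Consider the simple random walk $S_t=\sum_{\tau\le t}(R_\tau-2)$. On $[0,\frac12]$ the slope of $F_t$ is $\theta_t+S_t$, or $\theta_t+S_t+2$ if request $t$ is left out. Beyond $\frac12$ the slope is positive. Hence $S_t\le-4$ forces $p_t=\frac12$, which is a tie. Since $\mathbb P(S_t\le-4)\to\frac12$, the strict rule earns at most $T/2+o(T)$ in expectation.

Now apply Lemma 3 to the policy that proposes everything, with $x_t=1$, $\mathcal G_t=\sigma(Z_\tau:\tau>t)$ and $\theta_t=t/T$. This gives $\mathbb E[\mathrm{OFF}_T]\ge T-4\sqrt T-1$. With either budget, the strict rule therefore has

$$
\mathit{Regret}_T\ge T/2-o(T).
$$

Also $\liminf_T\mathbb E|p_T-p^*|\ge\frac14$, which contradicts the dual convergence claimed in Theorem 1 of Hu et al. Their Remark 2 reports linear regret in simulations and suspects deterministic rewards. This instance shows that such rewards can indeed cause it.

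### 5.2. *Performance when the full inventory is budgeted*

Let $T$ be even, $a_t=1$, $R_t=0$ and $C=T/2$, and let $r_t$ be uniform on $[0,1]$. Then $f(p)=p/2+((1-p)^+)^2/2$. So $p^*=\frac12$ and $g=0$, and Assumption 1 holds.

With the full budget and $t<T/2$, the slope of $F_t$ is at least $T/2-t>0$, so $p_t=0$. Almost surely the first $T/2-1$ requests are all accepted, leaving one unit. Thus $\mathbb E[\mathrm{ALG}_T]\le T/4+\frac12$.

The offline optimum takes the best half of the rewards, so $\mathbb E[\mathrm{OFF}_T]=\sum_{k=T/2+1}^{T}k/(T+1)\ge(3T-1)/8$. With either tie rule,

$$
\mathit{Regret}_T\ge T/8-1.
$$

### 5.3. *Summary*

**Table 2.** The $O(\sqrt T)$ claim for printed DPOL under Assumption 1

| Rewards | $\boldsymbol C$ fixed | $\boldsymbol C=T\boldsymbol c$ |
|---|---|---|
| Discrete | false (Section 5.1) | true (Theorem 2(c)) |
| Continuous | true (Theorem 2(b)) | false (Section 5.2) |

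Corrected DPOL meets the bound in all four cells, without Assumption 1.

## 6. Conclusion

For bounded i.i.d. inputs with integer consumption, DPOL has regret $O(\sqrt T)$ once ties follow the primal LP and the initial inventory is pro-rated. Symmetry gives the reward of the proposals, and a backward martingale bounds how many are blocked. The prices need not converge. Omitting either correction can make the regret linear.

## Appendix A. Auxiliary results

### A.1. *Complementary slackness*

Let $\boldsymbol y$ be any optimum of (1) and $\boldsymbol p$ any optimum of (2). Then $y_\tau=1$ if $r_\tau>\boldsymbol a_\tau^\top\boldsymbol p$, and $y_\tau=0$ if $r_\tau<\boldsymbol a_\tau^\top\boldsymbol p$. Moreover, $p_i=0$ if constraint $i$ is slack at $\boldsymbol y$.

### A.2. *Variance bounds*

A random variable confined to an interval of length $L$ has variance at most $L^2/4$. The sum of $t$ draws without replacement from a finite population of variance $\sigma^2$ has variance at most $t\sigma^2$.

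### A.3. *Doob's inequality*

A square-integrable martingale $X_0,\dots,X_n$ satisfies $\mathbb E[\max_kX_k^2]\le4\,\mathbb E[X_n^2]$ (Durrett 2019, Section 4.4).

## Appendix B. Proofs

### B.1. *Proof of Lemma 1*

The least-norm optimum is unique, so permuting $Z_1,\dots,Z_t$ permutes its coordinates in the same way. Hence $y^t_\tau$ is one fixed function of $Z_\tau$ and the multiset $\{Z_1,\dots,Z_t\}$. That multiset is determined by $\{Z_1,\dots,Z_{t-1}\}$ and $Z_t$. This proves the first two claims in (3).

Given $\mathcal G_t$, the triple $Z_t$ is a uniform draw from the multiset, and $U_t$ is an independent uniform variable. Therefore

$$
\mathbb E[r_tx_t\mid\mathcal G_t]=\frac1t\sum_{\tau\le t}r_\tau y^t_\tau=\frac{V_t}t,\qquad
\mathbb E[\boldsymbol W_t\mid\mathcal G_t]=\frac1t\sum_{\tau\le t}(\boldsymbol a_\tau y^t_\tau-\boldsymbol R_\tau)\le\frac{\theta_t\boldsymbol C}{t}.\qquad\square
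$$

### B.2. *Proof of Lemma 2*

Let $\boldsymbol y^*$ be an offline optimum, and let $S$ be an independent, uniformly random $t$-element subset of $[T]$. The program (1) built from $(Z_\tau)_{\tau\in S}$ has a value with the same law as $V_t$. The restriction of $\boldsymbol y^*$ to $S$ exceeds its $i$-th budget by

$$
e_i=\Big(\sum_{\tau\in S}(a_{i\tau}y^*_\tau-R_{i\tau})-\theta_tC_i\Big)^+ .
$$

Given the data, the sum has mean at most $tC_i/T\le\theta_tC_i$, by offline feasibility at time $T$. Its variance is at most $tL^2/4$ by A.2. Hence $\mathbb E[e_i]\le L\sqrt t/2$.

For each $i$ in turn, lower the weights of the requests that use service $i$ until constraint $i$ holds. Each such request has $a_{i\tau}\ge1$, so this removes total weight at most $e_i$ and reward at most $\bar re_i$. No other constraint is harmed. Thus

$$
\mathbb E[V_t]\ge\mathbb E\sum_{\tau\in S}r_\tau y^*_\tau-\bar r\sum_i\mathbb E[e_i]\ge\frac tT\,\mathbb E[\mathrm{OFF}_T]-\frac{\bar rIL\sqrt t}{2}.\qquad\square
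$$

### B.3. *Proof of Lemma 3*

Fix a service $i$, and let $N_i$ count the proposals that find too little of it in stock. Each of them has $a_{i\tau}x_\tau\ge1$ but consumes nothing. If $N_i\ge1$, let $t$ be the time of the last one. Consumption of service $i$ before $t$ is at most $\sum_{\tau<t}a_{i\tau}x_\tau-(N_i-1)$, and yet the stock at time $t$ is below $a_{it}x_t$. Rearranging gives

$$
N_i-1<\sum_{\tau\le t}(a_{i\tau}x_\tau-R_{i\tau})-C_i .\tag{B1}
$$

For $0\le s\le T$ put $M_s=\sum_{\tau>s}\big(W_{i\tau}-\mathbb E[W_{i\tau}\mid\mathcal G_\tau]\big)$. By (3), the sum in (B1) is at most $M_0-M_t+(\lambda+1)C_i$. So

$$
N_i\le1+\lambda C_i+M_0+\max_{0\le s\le T}|M_s|,
$$

and this also holds when $N_i=0$.

Again by (3), the sequence $M_T,M_{T-1},\dots,M_0$ is a martingale for the filtration $\mathcal G_T\subseteq\dots\subseteq\mathcal G_0$, starting from $0$. Its increments are orthogonal, and each has second moment at most $L^2/4$ by A.2. Thus $\mathbb E[M_0]=0$, and A.3 gives

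$$
\mathbb E\max_s|M_s|\le2\sqrt{\mathbb E[M_0^2]}\le L\sqrt T .
$$

Every blocked proposal is counted in some $N_i$, so summing over $i$ finishes the proof. $\square$

### B.4. *Proof of Theorem 1*

By Lemmas 1 and 2 and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, the proposals of the LP rule have expected total reward

$$
\sum_{t\le T}\frac{\mathbb E[V_t]}t\ge\mathbb E[\mathrm{OFF}_T]-\bar rIL\sqrt T .
$$

Those of the strict rule are worth exactly $\Lambda$ less. Under either rule, Lemma 3 bounds the expected number of blocked proposals, and each one loses at most $\bar r$. $\square$

### B.5. *Proof of Theorem 2*

**(a)** This is Theorem 1 with $\lambda=0$.

**(b)** Call two requests *alike* if they have the same consumption vector. Call $\tau\le t$ *marginal* if $r_\tau y^t_\tau>0$ and every alike request of smaller reward has weight zero. Positive rewards are almost surely distinct, so at most $J$ requests are marginal. By symmetry, request $t$ is marginal with probability at most $J/t$.

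If $r_ty^t_t>0$ and $r_t=\boldsymbol a_t^\top\boldsymbol p_t$, then $t$ is marginal by A.1. Hence $\Lambda\le\bar rJ(1+\ln T)$, and Theorem 1 applies.

**(c)** We first show that every service is in surplus. Assumption 1 gives $\boldsymbol g^\top\boldsymbol p^*\le0$. There are finitely many pairs $(r,\boldsymbol a)$, so for small $\epsilon>0$ the same pairs satisfy $r>\boldsymbol a^\top\boldsymbol p$ at $\boldsymbol p=(1+\epsilon)\boldsymbol p^*$ as at $\boldsymbol p=\boldsymbol p^*$. Therefore

$$
f((1+\epsilon)\boldsymbol p^*)=f(\boldsymbol p^*)+\epsilon\,\boldsymbol g^\top\boldsymbol p^*\le f(\boldsymbol p^*).
$$

Uniqueness forces $\boldsymbol p^*=\boldsymbol 0$, and then $\gamma=\min_ig_i>0$.

The vectors $\boldsymbol a_\tau\mathbb I(r_\tau>0)-\boldsymbol R_\tau$ are i.i.d. with mean $\boldsymbol c-\boldsymbol g$. By Chebyshev's inequality, except with probability at most $IL^2/(4\gamma^2t)$, the solution $y_\tau=\mathbb I(r_\tau>0)$ leaves every budget constraint of (1) slack. It is then optimal, so $\boldsymbol p_t=\boldsymbol 0$ by A.1, and request $t$ is proposed if $r_t>0$.

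Apply Lemma 3 with $x_t=\mathbb I(r_t>0)$ and $\mathcal G_t=\sigma(Z_\tau:\tau>t)$, for which (3) holds with $\theta_t=t/T$. Since $\mathrm{OFF}_T\le\sum_tr_t$, we obtain

$$
\mathit{Regret}_T\le\bar rI(L\sqrt T+1)+\frac{\bar rIL^2}{4\gamma^2}(1+\ln T).\qquad\square
$$

### B.6. *Proof of Remark 1*

Let $\boldsymbol q$ minimise (2) with the term of request $t$ removed, and let $x'_t=\mathbb I(r_t>\boldsymbol a_t^\top\boldsymbol q)$. The proof of (c) is unchanged, because removing a request keeps the constraints slack. For (b), the event $x'_t\ne x_t$ can occur in two ways.

*Case 1: $x'_t=0$ and $y^t_t>0$.* The removed term is non-negative and vanishes at $\boldsymbol q$, so $\boldsymbol q$ also minimises $F_t$. The least-norm optimum gives no weight to zero rewards, so $r_t>0$. By A.1, request $t$ is marginal. This has probability at most $J/t$.

*Case 2: $x'_t=1$ and $y^t_t<1$.* Here $r_t>0$. We claim that $t$ has the largest reward among alike requests of weight below $1$. Suppose an alike request $s<t$ has $r_s>r_t$ and $y^t_s<1$. Then $y^t_t=0$, since otherwise moving weight from $t$ to $s$ would improve (1). So $\boldsymbol y^t$ is also optimal for the LP without request $t$. But $r_s>\boldsymbol a_s^\top\boldsymbol q$ then forces $y^t_s=1$, a contradiction. At most $J$ requests of positive reward have the claimed property, so this case also has probability at most $J/t$.

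The expected number of disagreements is thus at most $2J(1+\ln T)$. Inequality (B1) holds with $x'$ in place of $x$. Each disagreement raises its right-hand side by at most $L$ and lowers the proposed reward by at most $\bar r$. The regret therefore exceeds the LP-rule bound of Theorem 1 by at most $2\bar rJ(1+IL)(1+\ln T)$. $\square$
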